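# Sample size for estimating the noise variances and the dimension of a PCA model with many sources and unknown coloured noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many training samples are needed to select the dimension of a principal component model when the sensor noise variances are unknown and unequal, and the number $q$ of sources may be proportional to the number $m$ of variables. The samples are independent and Gaussian, $m$ tends to infinity, the signal-to-noise ratios are bounded above and below, and a redundancy hypothesis is imposed. This hypothesis holds when all leverages stay uniformly below one half, and for most orientations of the model when $q/m$ stays uniformly below one. A polynomial-time scaling procedure estimates all noise variances to a fixed relative accuracy $\delta$ from $m^{1-a/\ln(1/\delta)}$ samples, which can be far fewer than the number of sources. For small $\delta$, this exponent is optimal up to the constant $a$. The resulting criterion selects $q$ exactly, with probability tending to one, once the sample size exceeds an explicit threshold $N^*$ by any fixed proportion. Below $N^*$ by a fixed proportion, no criterion is consistent for randomly oriented models, even if the noise is known.

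**Keywords:** Principal component analysis; Selection criteria; Coloured noise; Sample size

## 1. Introduction

Process monitoring by principal component analysis (PCA) separates the variation due to common sources from the variation due to sensor noise. Fault detection and reconstruction then depend on the number of principal components (PCs) retained. Mnassri, El Adel and Ouladsine [1] identified three obstacles to choosing this number: the noise, the presence of independent variables, and the limited number $N$ of training samples. They proposed an improved unreconstructed variance (IUV) criterion, and they raised the question of the sample size from which a criterion becomes reliable.

Their examples have 5 sources for 8 variables and 7 sources for 16 variables, so the sources are a substantial fraction of the variables. The noise may be coloured, which means here, as in [1], that the sensors have independent errors with unequal variances. Existing results on such models fall into three groups.

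The first group concerns few sources. Information criteria [2] have high-dimensional guarantees for fixed $q$ [3] and for $q=o(N^{1/3})$ [4]. The rules of [5,6] accommodate unequal noise, but are also designed for $q$ much smaller than $m$.

The second group estimates or removes the noise. Iterative PCA [7] alternates between scaling and model fitting. Maximum likelihood estimates the noise consistently for a fixed number of factors [8]. Heteroskedastic PCA and its relatives [9–11] require small leverages, and their error bounds do not vanish when $N$ is proportional to $m$ and the signal-to-noise ratios are bounded. Saunderson et al. [12] recover the noise under much weaker geometric conditions, but from the exact covariance matrix.

The third group allows proportionally many sources, but needs white or known noise. Silverstein and Combettes [13] studied the splitting of the sample spectrum in this regime. Bai and Silverstein [14] proved that a split separates the correct numbers of eigenvalues.

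The objective of this paper is to treat many sources and unknown coloured noise together. The difficulty is that the noise must be estimated accurately at every sensor, although neither the sample covariance matrix nor its principal subspace is consistent. Under the two hypotheses of Section 2, the main results are the following.

- All $m$ noise variances can be estimated to any fixed accuracy from $o(m)$ samples (Theorem 3), with an exponent of optimal form (Theorem 1).
- The dimension can be selected exactly above the splitting threshold of the perfectly whitened data (Theorem 4). Knowing the noise would not lower this threshold (Theorem 2).

Unbiased estimation of polynomials of a covariance matrix is an idea taken from Kong and Valiant [15,16]. They obtained the same form of exponent for a single quantity, the residual variance of a regression. Verzelen and Gassiat [17] proved a related impossibility result by moment matching, an idea adapted in Appendix A. The noise variances are instead the solution of $m$ coupled nonlinear equations. The contribution here is to solve these equations globally, with an error that is small in every coordinate.

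Section 2 presents the model. Section 3 analyses existing criteria and states two limitations shared by all criteria, which are proved in the appendices. Section 4 gives the motivation, principle and consistency of the proposed criterion. Examples and conclusions follow.

## 2. Process model and properties

### 2.1. Model of the noisy data

The training samples $x(k)=E_s s(k)+e(k)\in\mathbb R^m$, $k=1,\dots,N$, are independent zero-mean Gaussian vectors with covariance

$$\Sigma=\mathring\Sigma+D,\qquad D=\operatorname{Diag}(d_1,\dots,d_m). \tag{1}$$

The noise-free covariance $\mathring\Sigma$ has rank $q$, with $1\le q<m$. The variances $d_j>0$ are unknown, and their ratios are unrestricted. The whitened covariance

$$W=D^{-1/2}\Sigma D^{-1/2} \tag{2}$$

has eigenvalues $\lambda_1\ge\dots\ge\lambda_q>\lambda_{q+1}=\dots=\lambda_m=1$.

Let $\tilde C$ be the orthogonal projector onto the residual subspace $\ker(W-I)$. The leverage of variable $j$ is $1-\tilde C_{jj}$. Let $H$ be the matrix with entries $H_{jl}=\tilde C_{jl}^2$.

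The symbols $\|\cdot\|_2$ and $\|\cdot\|_\infty$ denote vector norms and the matrix norms they induce. The vector $\mathbf 1$ has unit entries, and $\operatorname{diag}(A)$ is the vector of diagonal entries of $A$. Fix a constant $K\ge5$.

**Hypothesis 1.** $1+1/K\le\lambda_q$ and $\lambda_1\le K$.

**Hypothesis 2.** $H$ is invertible, $\|H^{-1}\|_\infty\le K$, and every entry of $H^{-1}\mathbf 1$ is at least $1/K$.

The class of models satisfying both hypotheses is denoted by $\mathcal M(K)$. It does not depend on the measurement units. All limits are taken as $m\to\infty$.

A source that reaches only one sensor cannot be distinguished from the noise of that sensor, and is included in $d_j$. Independent variables are allowed, and Section 5.2 explains how to count them.

### 2.2. Properties of the redundancy hypothesis

The matrix $H$ maps changes in the noise variances to changes in the residual variances. Its invertibility requires $(m-q)(m-q+1)/2\ge m$, which is the counting condition of [7] recalled in [1]. The positivity condition is a quantitative form of the certificate used in [12], from which the first part of the next proposition is adapted.

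**Proposition 1.** *Let $\kappa>0$ be fixed.*

1. *If $\tilde C_{jj}\ge1/2+\kappa$ for all $j$, Hypothesis 2 holds for $K\ge\kappa^{-2}$.*
2. *If $q\le(1-\kappa)m$ and the residual subspace is uniformly distributed, Hypothesis 2 holds for $K\ge6\kappa^{-3}$ with probability tending to one.*

*Proof.* Put $p_j=\tilde C_{jj}$. Since $\tilde C^2=\tilde C$, row $j$ of $H$ has diagonal entry $p_j^2$ and off-diagonal sum $p_j(1-p_j)$.

In the first case, diagonal dominance gives $\|H^{-1}\|_\infty\le1/\kappa$. The map

$$y_j\mapsto p_j^{-2}\Big(1-\sum_{l\ne j}H_{jl}y_l\Big)$$

sends $[0,4]^m$ into $[4\kappa^2,4]^m$. By Brouwer's theorem it has a fixed point there, and this point is $H^{-1}\mathbf 1$.

In the second case, put $p=1-q/m$, $b=p(1-p)$ and $\Pi=\mathbf 1\mathbf 1^T/m$. Let $F_0$ be the off-diagonal part of $H$. Concentration of measure gives $\tilde C=pI+o(1)$ uniformly over the entries. Hence the row sums of $F_0$ are $b+o(1)$, and the diagonal entries of $F_0^2$ are $o(1)$.

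For $j\ne l$, delete entries $j,l$ from columns $j,l$ of $\tilde C$. The remaining pair of vectors is rotation invariant, and $\tilde C^2=\tilde C$ shows that its Gram matrix is $\Gamma=bI_2+o(1)$. The pair can be represented as $Z(Z^TZ)^{-1/2}\Gamma^{1/2}$, where $Z$ is an $(m-2)\times2$ standard Gaussian matrix. The empirical moments of orders two and four of $Z$ are within $o(1)$ of their means, except with probability $o(m^{-2})$. Therefore $m(F_0^2)_{jl}=b^2+o(1)$ for all pairs simultaneously.

With $F=F_0-b\Pi$, it follows that $F^2$, $F\Pi$ and $\Pi F$ tend to zero in $\|\cdot\|_\infty$. In this norm,

$$H=p^2(I-\Pi)+p\Pi+F+o(1),$$

and direct multiplication gives

$$H^{-1}=p^{-2}(I-\Pi)+p^{-1}\Pi-p^{-4}F+o(1).$$

Thus $\|H^{-1}\|_\infty\le5p^{-3}+o(1)$ and $H^{-1}\mathbf 1=p^{-1}\mathbf 1+o(1)$. ∎

The margin above $1/2$ in the first part is necessary. Two identical sensors measuring one source have $\tilde C_{jj}=1/2$, and their noise variances are not identifiable.

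## 3. Analysis and limitations of selection criteria

### 3.1. Limitation of the unreconstructed variance criteria

Let $m\ge8$ be a power of two, let $D=I$, and let the eigenvectors of $\Sigma$ form a normalized Hadamard matrix. Take $m/8$ eigenvalues equal to $6$ and $m/8$ equal to $3/2$, so that $q=m/4$. All leverages equal $1/4$, and the correlation matrix is proportional to $\Sigma$.

For a model with $\ell$ PCs, the variance of reconstruction error (VRE) criterion [18] and the IUV criterion [1] are respectively proportional to

$$\frac{m}{(m-\ell)^2}\sum_{a>\ell}\lambda_a\qquad\text{and}\qquad\frac m{\ell^2}\sum_{a\le\ell}\lambda_a^{-1}.$$

Their values are $60/49$ and $4/3$ at $\ell=m/8$, against $4/3$ and $5/3$ at $\ell=q$. Neither criterion selects $q$, even from the exact covariance matrix.

### 3.2. Eigenvalue separation with known noise

Define

$$\psi(x)=\sum_{a=1}^m\frac{\lambda_a^2}{(\lambda_a-x)^2},\qquad N^*=\min_{1<x<\lambda_q}\psi(x). \tag{3}$$

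Under Hypothesis 1, every term is at least $K^{-2}$ on this interval, and the first $q$ terms are at least $(1-1/K)^{-2}$. Together with the value at the midpoint, this gives

$$m/K^2\le N^*\le4K^4m,\qquad q\le(1-1/K)N^*. \tag{4}$$

Let $\hat\Sigma=N^{-1}\sum_kx(k)x(k)^T$, and let $\nu_1\ge\dots\ge\nu_m$ be the eigenvalues of $D^{-1/2}\hat\Sigma D^{-1/2}$.

Two known facts will be used [14,19,20]; both are recalled in [21, Section 3]. Suppose that $m/N\to\gamma\in(0,\infty)$ and that the empirical law of the bounded numbers $\lambda_a$ converges to $\mathcal L$. Put

$$\Psi(x)=x+\gamma x\int\frac{\lambda}{x-\lambda}\,d\mathcal L(\lambda).$$

Call $x\ne0$ *regular* if it lies outside the support of $\mathcal L$ and $\Psi'(x)>0$.

**(F1)** The empirical law of the $\nu_a$ converges. A positive number lies outside the support of the limit exactly when it is the image under $\Psi$ of a regular point. The function $\Psi$ is increasing on the set of regular points.

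**(F2)** Let $J$ be a compact interval of regular points that stays at a positive distance from all $\lambda_a$, with $\Psi(J)\subset(0,\infty)$. With probability tending to one, $\Psi(J)$ contains no $\nu_a$. If also $J\subset(0,\infty)$, then, with probability tending to one, there are as many $\nu_a$ above $\Psi(J)$ as $\lambda_a$ above $J$.

Set $\ell_{\max}=\min\{m-1,\lfloor(1-1/K)N\rfloor\}$. These facts have the following consequence.

**Lemma 1.** *Assume Hypothesis 1 and $N\ge(1+\varepsilon)N^*$, with $\varepsilon>0$ fixed. There is $c=c(K,\varepsilon)>0$ such that, uniformly over these models and sample sizes,*

$$\mathbb P\{\ln(\nu_q/\nu_{q+1})\ge c\}\to1,\qquad\max_{q<\ell\le\ell_{\max}}\ln(\nu_\ell/\nu_{\ell+1})\to0\ \text{ in probability}.$$

*Proof.* It suffices to consider subsequences along which $m/N$ and the empirical law converge. If $m/N\to0$, then $\max_a|\nu_a-\lambda_a|\to0$ in probability and the result follows. Assume therefore that $\gamma>0$.

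Let $x_0$ minimize (3), and define $s$ by $(1-s)^{-2}=1+\varepsilon/2$, $0<s<1$. Consider $x=(1-s)x_0+sz$, with $z$ in the middle third of $[1,\lambda_q]$. Then $|\lambda_a-x|\ge(1-s)|\lambda_a-x_0|$ for every $a$, so $\psi(x)\le(1+\varepsilon/2)N^*$.

These points form an interval whose length, and whose distance from the $\lambda_a$, are at least $s/(3K)$. Along a further subsequence it converges to an interval $J$ on which $\Psi'\ge\varepsilon/(2+2\varepsilon)$. Moreover $\Psi(x)/x\ge\Psi'(x)$ on $J$, because $\lambda/(\lambda-x)$ is either negative or greater than one. By (F2), $\Psi(J)$ lies between $\nu_{q+1}$ and $\nu_q$. Its length is bounded below and its endpoints are bounded above, which proves the first assertion.

Fix $x_*\in J$. The derivative $\Psi'$ is decreasing on $(-\infty,1)$ and concave on $(1,x_*]$. Within these intervals it is therefore positive exactly on sets $(-\infty,x_-)$ and $(x_+,x_*]$. Put $S=[\Psi(x_-),\Psi(x_+)]$. If $\mathcal L$ has no atom at $1$, then $x_-=x_+=1$ and $S$ is a point. Otherwise (F1) shows that $S\cap(0,\infty)$ is contained in the limiting support.

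Since $W\succeq I$, the eigenvalue $\nu_{\ell_{\max}+1}$ dominates the smallest eigenvalue of a white sample covariance matrix of order $\ell_{\max}+1$. It thus exceeds a constant $c_0(K)>0$ with probability tending to one. So $\nu_{q+1},\dots,\nu_{\ell_{\max}+1}$ lie in $[c_0,\Psi(x_*)]$, and (F2) places them within $o(1)$ of $S$. By (F1), every fixed open subinterval of $S\cap(0,\infty)$ contains sample eigenvalues with probability tending to one. Their consecutive differences therefore tend uniformly to zero. ∎

### 3.3. Limitations of every criterion

The first limitation concerns the noise. It is proved in Appendix A.

**Theorem 1.** *There is an absolute constant $\delta_0>0$ with the following property. Fix $0<\delta\le\delta_0$ and suppose that $N\le m^{1-5/\ln(1/\delta)}$. Every estimator $\hat D$ then satisfies*

$$\sup_{\mathcal M(K)}\mathbb P\Big\{\max_j|\ln(\hat d_j/d_j)|>\delta\Big\}\ge\frac12-o(1).$$

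The second concerns the dimension. It is proved in Appendix B.

**Theorem 2.** *Let $\Lambda=\operatorname{Diag}(\lambda_a)$ satisfy Hypothesis 1, and obtain $\Lambda'$ by replacing $\lambda_q$ with $1$. Let $O$ be an unknown, uniformly distributed orthogonal matrix. Fix $\varepsilon>0$ and suppose that $N\le(1-\varepsilon)N^*$. For large $m$, every test between $\Sigma=O\Lambda O^T$ and $\Sigma=O\Lambda'O^T$ has error probabilities whose sum is at least $c(K,\varepsilon)>0$.*

Thus $q$ cannot be consistently distinguished from $q-1$, even when the noise and the other eigenvalues are known. By Proposition 1, these models belong to $\mathcal M(K)$ with high probability if $2\le q\le(1-\kappa)m$ and $K\ge6\kappa^{-3}$. The case $q=1$ is due to Onatski, Moreira and Hallin [22]. For general spectra, Dobriban [23] analysed the tests based on linear spectral statistics.

## 4. Proposed criterion: polynomial scaling

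### 4.1. Motivations

For $u\in\mathbb R^m$, put $U=\operatorname{Diag}(u)$ and define

$$M(u)=e^{-U/2}\Sigma e^{-U/2},\qquad\Phi_f(u)=\operatorname{diag}f(M(u)). \tag{5}$$

The desired scaling is $u^\circ=(\ln d_j)_j$, for which $M(u^\circ)=W$.

Two familiar scalings solve $\Phi_f(u)=0$. The choice $f(x)=x-1$ gives the correlation matrix. The choice $f(x)=1-1/x$, suggested by the inverse representation in [1], gives $e^{u_j}=1/(\Sigma^{-1})_{jj}$, the smallest unreconstructed variance of variable $j$. In general neither whitens the noise.

Three properties guide a better choice of $f$.

- If $f$ is increasing, the equation can be solved from any starting point.
- If $f$ vanishes on the spectrum of $W$, then $u^\circ$ is a solution.
- If $f$ is a polynomial, then $\Phi_f$ has an unbiased estimator.

The procedure first uses an increasing polynomial $h$ to approach $u^\circ$. It then uses a polynomial $g_k$ that nearly vanishes on the spectrum of $W$.

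### 4.2. Principle of the proposed criterion

The inputs are $K$ and an accuracy $\delta$. Section 4.3 specifies the polynomials $h$ and $g_k$, both of degree at most $k$, and two constants $\beta,r>0$.

Put $t=\lceil\ln^2m\rceil$. Form $1+2kt$ disjoint batches of $n=\min\{m,\lfloor N/(1+2kt)\rfloor\}$ samples. For $f(x)=\sum_lf_lx^l$, use $k$ fresh batches to compute

$$\hat\Phi_f(u)=\sum_{l=0}^kf_l\operatorname{diag}(\hat M_1\cdots\hat M_l),\qquad\hat M_i=e^{-U/2}\hat\Sigma_ie^{-U/2}, \tag{6}$$

where $\hat\Sigma_i$ is the sample covariance of batch $i$. Write $[\cdot]_{\mathcal B}$ for coordinatewise clipping to a cube $\mathcal B$.

1. Start from the logarithms of the sample variances of the first batch. Let $\mathcal B_1$ be the cube of half-width $\ln(4K)$ centred there.
2. Repeat $u\leftarrow[u+\beta\hat\Phi_h(u)]_{\mathcal B_1}$ for $t$ steps. Let $\mathcal B_2$ be the cube of half-width $3r$ centred at the result.
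3. Repeat $u\leftarrow[u+\hat\Phi_{g_k}(u)]_{\mathcal B_2}$ for $t$ steps, and set $\hat d_j=e^{u_j}$.
4. Using all samples, compute the decreasing eigenvalues $\hat\lambda_a$ of $\hat D^{-1/2}\hat\Sigma\hat D^{-1/2}$. Select

$$\hat q=\max\{1\le\ell\le\ell_{\max}:\ \ln(\hat\lambda_\ell/\hat\lambda_{\ell+1})\ge3\delta\}, \tag{7}$$

with $\hat q=0$ if the set is empty.

Selecting the last large gap is an established device [24]. The whole procedure needs $O(Nm^2+km^3\ln^2m)$ arithmetic operations.

### 4.3. Consistency of the proposed criterion

**Theorem 3.** *There is $a=a(K)>0$ such that, for every fixed $0<\delta\le1/2$ and $N\ge m^{1-a/\ln(1/\delta)}$,*

$$\inf_{\mathcal M(K)}\mathbb P\Big\{\max_j|\ln(\hat d_j/d_j)|\le\delta\Big\}\to1.$$

When $q$ is proportional to $m$, this allows $N\ll q$. The noise is then recovered although a noise-free model with $q$ sources would fit the training samples exactly.

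**Theorem 4.** *For every $\varepsilon>0$ there is $\delta_1(K,\varepsilon)>0$ with the following property. For any fixed $0<\delta\le\delta_1$, the criterion (7) satisfies $\mathbb P\{\hat q=q\}\to1$, uniformly over the models in $\mathcal M(K)$ and the sample sizes $N\ge(1+\varepsilon)N^*$.*

#### 4.3.1. Sampling errors and their propagation

**Lemma 2.** *Let $u$ be fixed with $\|M(u)\|_2\le8K^3$, and let $p\ge2$. Every coordinate of $\hat\Phi_f(u)-\Phi_f(u)$ has $L^p$ norm at most $C(f,K,p)\,m^{-1/2}(m/n)^{k/2}$.*

*Proof.* Write $M=M(u)$. For fixed vectors $v,w$, the moment inequality for sums of independent centred variables gives

$$\|w^T(\hat M_i-M)v\|_{L^p}\le Cn^{-1/2}\|w\|_2\|v\|_2.$$

Take for $w$ each coordinate vector and apply Minkowski's inequality to the sum of squares. This shows that $\|\hat M_iv\|_2$ has $L^p$ norm at most $C\sqrt{m/n}\,\|v\|_2$. Now use

$$\hat M_1\cdots\hat M_l-M^l=\sum_{i=1}^lM^{i-1}(\hat M_i-M)\hat M_{i+1}\cdots\hat M_l.$$

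Conditioning successively on the independent factors bounds the $L^p$ norm of each diagonal entry by $Cn^{-1/2}(m/n)^{(l-1)/2}$. This is the stated bound, since $l\le k$ and $n\le m$. ∎

These errors need not vanish in Euclidean norm, so Euclidean contraction alone is insufficient. The next lemma combines it with a crude bound in the maximum norm.

**Lemma 3.** *Let $T$ map a cube $\mathcal B$ into itself, with Lipschitz constants $\rho\in(0,1)$ in $\|\cdot\|_2$ and $L>1$ in $\|\cdot\|_\infty$. Let $u^*$ be its fixed point. If $u_0,\dots,u_t\in\mathcal B$ and $\|u_i-T(u_{i-1})\|_\infty\le\xi$ for all $i$, then*

$$\|u_t-u^*\|_\infty\le\rho^t\|u_0-u^*\|_2+t\,m^{1/2-\alpha}\xi,\qquad\alpha=\frac{\ln(1/\rho)}{2\ln(L/\rho)}>0. \tag{8}$$

*Proof.* The Lipschitz constant of the iterate $T^i$ in the maximum norm is at most

$$\min\{L^i,\sqrt m\rho^i\}\le(L^i)^{2\alpha}(\sqrt m\rho^i)^{1-2\alpha}=m^{1/2-\alpha}.$$

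Apply this bound to each term of

$$u_t-T^t(u_0)=\sum_{i=1}^t\big[T^{t-i}(u_i)-T^{t-i}(T(u_{i-1}))\big].$$

Finally, $\|T^t(u_0)-u^*\|_\infty\le\rho^t\|u_0-u^*\|_2$. ∎

#### 4.3.2. Expansion near the true scaling

Let $\Omega$ be the set of complex numbers within distance $1/(3K)$ of $\{1\}\cup[1+1/K,K]$. It has two disjoint convex components. Define $g(z)=z-1$ near the first component and $g(z)=0$ near the second.

By the minimax principle, the ordered eigenvalues $\mu_a$ of $M(u^\circ+v)$ satisfy

$$e^{-\max_jv_j}\le\mu_a/\lambda_a\le e^{-\min_jv_j}. \tag{9}$$

Hence there is $r_0(K)>0$ such that $|\mu_a-\lambda_a|\le1/(6K)$ whenever $\|v\|_\infty\le r_0$. For such $v$ and for $f$ holomorphic near $\Omega$, Cauchy's formula gives the Jacobian

$$\Phi_f'w=-\frac1{4\pi i}\oint_{\partial\Omega}f(z)\operatorname{diag}\big(R_z\{\operatorname{Diag}(w)M+M\operatorname{Diag}(w)\}R_z\big)\,dz, \tag{10}$$

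where $M=M(u^\circ+v)$ and $R_z=(zI-M)^{-1}$.

At $v=0$ and $f=g$, only the double pole at $1$ contributes. Therefore $\Phi_g'(u^\circ)w=-\operatorname{diag}(\tilde C\operatorname{Diag}(w)\tilde C)=-Hw$. Also $\Phi_g(u^\circ)=0$.

A map $w\mapsto\operatorname{diag}(A\operatorname{Diag}(w)B)$ has norm at most $\|A\|_2\|B\|_2$ in both $\|\cdot\|_2$ and $\|\cdot\|_\infty$. The matrices $M$ and $R_z$ in (10) are bounded, and they are Lipschitz functions of $v$ for the maximum norm. Writing $\epsilon_f=\sup_\Omega|f-g|$, we obtain a constant $C_0=C_0(K)$ such that

$$\|\Phi_f(u^\circ)\|_\infty\le\epsilon_f,\qquad\|\Phi_f'(u^\circ+v)+H\|_p\le C_0(\|v\|_\infty+\epsilon_f),\quad p\in\{2,\infty\}. \tag{11}$$

Fix $r=\min\{r_0/5,\ \ln2,\ 1/(20C_0K)\}$.

#### 4.3.3. Case of the increasing polynomial

With probability tending to one, all initial sample variances are within a factor two of $\Sigma_{jj}\in[d_j,Kd_j]$. On this event, $\mathcal B_1$ contains the cube of half-width $\ln2$ centred at $u^\circ$. Throughout $\mathcal B_1$, the spectrum of $M(u)$ then lies in $I_K=[1/(8K^2),8K^3]$.

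Put

$$\eta=\min\Big\{\frac r{2K},\frac1{8C_0K^4}\Big\},\qquad h_0(x)=1+\frac{\min\{0,x-1\}}\eta.$$

Choose a polynomial $h$ with $h'>0$ and $|h-h_0|\le1/(2K^2)$ on $I_K$. A Bernstein polynomial of $h_0$, plus a small increasing linear function, has these properties. The choice depends only on $K$.

We first locate a zero of $\Phi_h$. Let $y^\circ=H^{-1}\mathbf 1$, and consider the cube $\|y-y^\circ\|_\infty\le1/K$. By Hypothesis 2, its points satisfy $0\le y_j\le2K$. By (9), the last $m-q$ eigenvalues of $M(u^\circ+\eta y)$ are at most one, while the others exceed one. Consequently $h_0=1+g/\eta$ on this spectrum.

Integrating (11) with $f=g$ now gives

$$\|\Phi_h(u^\circ+\eta y)-(\mathbf 1-Hy)\|_\infty\le4C_0K^2\eta+\frac1{2K^2}\le\frac1{K^2}.$$

The map $y\mapsto y+H^{-1}\Phi_h(u^\circ+\eta y)$ therefore sends the cube into itself. Brouwer's theorem yields a zero $u^*$ of $\Phi_h$ with

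$$\|u^*-u^\circ\|_\infty\le2K\eta\le r. \tag{12}$$

We next prove global convergence to this zero. For vectors $v,w$, let $A,B$ be the matrices $\operatorname{Diag}(v),\operatorname{Diag}(w)$ expressed in an orthonormal eigenbasis of $M(u)$. Differentiating the polynomial gives

$$-w^T\Phi_h'(u)v=\sum_{a,b}\frac{h(\mu_a)-h(\mu_b)}{\mu_a-\mu_b}\,\frac{\mu_a+\mu_b}2\,A_{ab}B_{ab}, \tag{13}$$

where the quotient means $h'(\mu_a)$ when $\mu_a=\mu_b$.

Since $\sum_{a,b}A_{ab}^2=\|v\|_2^2$, the matrix $-\Phi_h'(u)$ is symmetric, with eigenvalues between two positive constants $b_1<b_2$ depending only on $K$. Set $\beta=1/b_2$. Clipping increases neither norm, so

$$T_1(u)=[u+\beta\Phi_h(u)]_{\mathcal B_1}$$

is a Euclidean contraction with factor $1-b_1/b_2$ and fixed point $u^*$. Its Lipschitz constant in the maximum norm is also bounded in terms of $K$, because

$$\|\Phi_h(u)-\Phi_h(u')\|_\infty\le\|h(M(u))-h(M(u'))\|_2\le C\|u-u'\|_\infty.$$

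#### 4.3.4. Case of the refining polynomial

Suppose that step 2 ends within $2r$ of $u^\circ$. Then $\mathcal B_2$ lies between the cubes of half-widths $r$ and $5r$ centred at $u^\circ$.

The Bernstein–Walsh theorem [25] states that a function holomorphic near a compact set with connected complement is approximated there by polynomials at a geometric rate. Hence there are polynomials $g_k$ of degree at most $k$ with $\epsilon_{g_k}\le Ce^{-ck}$, where $c,C$ depend only on $K$. By the symmetry of $\Omega$, their coefficients can be taken real. Choose $k\ge\deg h$, with $k\le C(K)\ln(1/\delta)$, such that

$$C_0\epsilon_{g_k}\le\frac1{4K},\qquad2K\epsilon_{g_k}\le\min\{r,\delta/2\}.$$

By (11), $\|\Phi_{g_k}'+H\|_p\le1/(2K)$ on $\mathcal B_2$, for $p=2$ and $p=\infty$.

The map $v\mapsto v+H^{-1}\Phi_{g_k}(u^\circ+v)$ thus has Lipschitz constant $1/2$ in the maximum norm, and it moves the origin by at most $K\epsilon_{g_k}$. Its fixed point gives a zero $u^{**}\in\mathcal B_2$ of $\Phi_{g_k}$ with

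$$\|u^{**}-u^\circ\|_\infty\le2K\epsilon_{g_k}\le\delta/2. \tag{14}$$

The matrix $H$ is positive semidefinite, with $\|H\|_\infty\le1$ and $\|H^{-1}\|_\infty\le K$. Its eigenvalues therefore lie in $[1/K,1]$. It follows that $T_2(u)=[u+\Phi_{g_k}(u)]_{\mathcal B_2}$ has Lipschitz constants $1-1/(2K)$ and $3$ in the two norms. Neither constant depends on $k$.

#### 4.3.5. Proofs of Theorems 3 and 4

Let $\alpha=\alpha(K)$ be the smaller of the exponents in (8) for $T_1$ and $T_2$. Choose $a(K)$ so that $a/\ln(1/\delta)\le\alpha/(2k)$. The sample size in Theorem 3 then gives $n\ge m^{1-\alpha/k}$ for large $m$.

Each step uses fresh batches, so Lemma 2 applies conditionally on the previous steps. Take $p$ large, and use Markov's inequality with a union bound over the coordinates and the steps. With probability tending to one, every step differs from its exact counterpart by at most $\xi=m^{-1/2+3\alpha/4}$ in the maximum norm. The right side of (8) is then

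$$O(\rho^t\sqrt m)+t\,m^{-\alpha/4}=o(1).$$

By (12), step 2 ends within $2r$ of $u^\circ$. By (14), step 3 then ends within $\delta/2+o(1)$ of $u^\circ$. All bounds are uniform over $\mathcal M(K)$, which proves Theorem 3.

For Theorem 4, take $\delta_1=\min\{1/2,c/6\}$, with $c$ from Lemma 1. By (4), Theorem 3 applies and $q\le\ell_{\max}$. The inequality (9), applied to the sample covariance, gives $|\ln(\hat\lambda_a/\nu_a)|\le\delta$ for every nonzero eigenvalue. This comparison is deterministic, so the dependence between $\hat D$ and $\hat\Sigma$ does not matter.

By Lemma 1, the logarithmic ratio in (7) is at least $4\delta$ at $\ell=q$, and at most $2\delta+o(1)$ for all $q<\ell\le\ell_{\max}$. Hence $\hat q=q$ with probability tending to one. ∎

## 5. Illustrative examples

### 5.1. Sources of equal strength

If $\lambda_1=\dots=\lambda_q=\lambda$, minimizing (3) gives the classical splitting threshold

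$$N^*=\frac{\big(q^{1/3}\lambda^{2/3}+(m-q)^{1/3}\big)^3}{(\lambda-1)^2}. \tag{15}$$

For $\lambda=3$, this formula gives the following values. The last two proportions are those of the numerical examples in [1].

| $q/m$ | $\to0$ | $1/100$ | $1/4$ | $7/16$ | $5/8$ |
|---|---|---|---|---|---|
| $N^*/m$ | 0.25 | 0.75 | 2.73 | 3.48 | 3.90 |

One source per hundred variables already triples the sample size suggested by fixed-rank theory. For the model of Section 3.1, where VRE and IUV fail with unlimited data, $N^*\approx15.5\,m$. Arbitrary unknown sensor gains change none of these values.

### 5.2. Independent and quasi-independent variables

The shared fraction of the variance of variable $j$ is $\omega_j=1-d_j/\Sigma_{jj}$. Under Hypothesis 2, it vanishes exactly when that variable is independent of the others. Indeed, independence makes the $j$th coordinate vector an eigenvector of $W$, and $\tilde C_{jj}>0$ forces its eigenvalue to be one.

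Suppose that, for a fixed known $\omega>0$, each $\omega_j$ is either at most $\omega$ or at least $2\omega$. Call the variables of the first kind quasi-independent. By Theorem 3 with small $\delta$, comparing $1-\hat d_j/\hat\Sigma_{jj}$ with $3\omega/2$ identifies all of them with probability tending to one. Their number can be added to $\hat q$ if, following the convention of [1], each is assigned its own PC.

## 6. Conclusions

For independent Gaussian samples satisfying Hypotheses 1 and 2, estimating all noise variances to a small fixed accuracy $\delta$ takes $m^{1-\Theta(1/\ln(1/\delta))}$ samples in the worst case. Selecting the exact dimension is possible above $N^*$, and is impossible below it for randomly oriented models. To first order, unknown coloured noise therefore costs no additional samples, even when the number of sources is proportional to the number of variables.

The results are asymptotic. The polynomial degrees have not been optimized, and no claim is made about numerical performance on small processes. Unbounded signal-to-noise ratios and serially correlated samples are not covered.

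## Appendix A. Proof of the limitation on noise estimation

Put $p=m-1$, $k=\lfloor\frac14\ln(1/\delta)\rfloor$ and $w_i=3/2+i/(2k)$ for $1\le i\le k$. Since samples can be discarded, assume $N=\lfloor m^{1-5/\ln(1/\delta)}\rfloor$. If $\ln(1/\delta)\ge20$, then

$$N\to\infty,\qquad N(N/p)^k\to0. \tag{A.1}$$

### A.1. A family of models

Let $\epsilon_0$ be a small absolute constant. Let $\mathcal G$ be the set of $p\times k$ matrices $V=[v_1,\dots,v_k]$ whose rows have norm at most $\epsilon_0$ and which satisfy $\|V^TV-\operatorname{Diag}(1/w_i)\|_2\le\epsilon_0$.

For $V\in\mathcal G$, $b\in\mathbb R^k$ and $d\ge1$, define the first $p$ variables and the last variable by

$$x\sim\mathcal N(0,(I-VV^T)^{-1}),\qquad y=x^TVb+(d+\|b\|_2^2)^{1/2}e,$$

where $e$ is an independent standard Gaussian variable. Take $D=\operatorname{Diag}(1,\dots,1,d)$. Computing the inverse covariance of $(x,y)$ gives

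$$I-W^{-1}=B\Big(I-\frac{bb^T}{d+\|b\|_2^2}\Big)B^T,\qquad B=\begin{bmatrix}V\\b^T/\sqrt d\end{bmatrix}.$$

This matrix is positive semidefinite of rank $k$. If $\epsilon_0$ and $\|b\|_2$ are below an absolute constant, its nonzero eigenvalues are close to the numbers $1/w_i\in[1/2,2/3]$, and all leverages are at most $0.05$. By Proposition 1, the model belongs to $\mathcal M(5)$.

### A.2. Law of the observations

Give $V$ the prior density proportional to

$$\mathbf 1_{\mathcal G}(V)\det(I-V^TV)^{-N/2}\exp\Big(-\frac p2\sum_iw_i\|v_i\|_2^2\Big).$$

Let $X$ be the $N\times p$ data matrix of the first $p$ variables. Its law does not depend on $(b,d)$. Put $S=XX^T/p$. The covariance of $x$ is a bounded perturbation of $I$ of rank $k$. Standard Gaussian singular value bounds therefore give, with probability tending to one,

$$\|S-I\|_2\le C\sqrt{N/p}. \tag{A.2}$$

The determinant in the prior cancels the one in the likelihood. On (A.2), the posterior law of $V$ is thus that of independent columns

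$$v_i\sim\mathcal N\big(0,(pw_iI-X^TX)^{-1}\big),$$

conditioned on $\mathcal G$. These covariance matrices have norm $O(1/p)$ and trace $1/w_i+o(1)$. The unconditioned law consequently gives probability $1-o(1)$ to $\mathcal G$, uniformly on (A.2).

Up to $o(1)$ in total variation, the observations of $y$ given $X$ therefore have law $\mathcal N(0,\varphi_{b,d}(S))$, where

$$\varphi_{b,d}(z)=d+\|b\|_2^2+\sum_i\frac{b_i^2z}{w_i-z}=d+\sum_i\frac{b_i^2w_i}{w_i-z}.$$

### A.3. Two indistinguishable noise levels

Consider the partial fraction expansion

$$3\delta\,\frac{(z-1)^k}{\prod_i(z-w_i)}=3\delta+\sum_i\frac{\rho_i}{w_i-z}. \tag{A.3}$$

Since $0<w_i-1\le1$ and

$$\prod_{l\ne i}|w_i-w_l|=(2k)^{1-k}(i-1)!\,(k-i)!\ge(4e)^{-k},$$

we have $\sum_i|\rho_i|\le3\delta e^{3k}\le3\delta^{1/4}$.

Take $d=1$, $d'=1+3\delta$, $b_i^2w_i=\max(-\rho_i,0)$ and $b_i'^2w_i=\max(\rho_i,0)$. For small $\delta$, both parameter sets are admissible in A.1. The difference $\varphi_{b',d'}-\varphi_{b,d}$ is exactly (A.3). By (A.1) and (A.2),

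$$\|\varphi_{b',d'}(S)-\varphi_{b,d}(S)\|_F^2\le C(\delta)\,N(N/p)^k\to0.$$

Both covariance matrices dominate $I$, so the two Gaussian laws have total variation distance $o(1)$. The same then holds for the two laws of the complete data. Since $\ln(d'/d)>2\delta$, no estimate is $\delta$-accurate for both. This proves Theorem 1. ∎

## Appendix B. Proof of the limitation on dimension selection

Constants in this appendix depend only on $K$ and $\varepsilon$, and we may assume $\varepsilon\le1/2$. Additional samples can only help a test. By (4), we may therefore increase $N$ so that

$$(1-\varepsilon)N^*\le N\le(1-\varepsilon/2)N^*,\qquad|N-m|\ge cm.$$

Let $P,P'$ be the two laws of the data. The sum of the error probabilities of any test is at least $\frac12\exp(-\mathrm{KL}(P\|P'))$, by the Bretagnolle–Huber inequality. It suffices to bound this Kullback–Leibler divergence.

### B.1. Reduction to eigenvalue displacements

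Fix a small $0<\zeta\le1/(4K)$. Put $\theta_j=\lambda_j-\zeta$ and $L=K^2/\zeta^2$. Sums over $j$ below omit $j=q$. We claim that, for small $\zeta$ and large $m$,

$$\sum_j\min\Big\{L,\frac{\theta_j^2}{(\theta_j-x)^2}\Big\}\ge(1+\varepsilon/4)N\qquad\text{for all }x\in[1-2\zeta,\lambda_q]. \tag{B.1}$$

To see this, let $x'$ be the point of $[1+\zeta,\lambda_q-\zeta]$ nearest to $x+\zeta$. Since no eigenvalue lies in $(1,\lambda_q)$,

$$|\theta_j-x|\le(1+4K\zeta)|\lambda_j-x'|,\qquad\frac{\lambda_j^2}{(\lambda_j-x')^2}\le L.$$

The left side of (B.1) is thus at least $(1-\zeta)^2(1+4K\zeta)^{-2}(N^*-L)$, which proves the claim.

Let $g$ and the $g_j$ be independent standard Gaussian vectors in $\mathbb R^N$, and put $B=\sum_j\theta_jg_jg_j^T$. Let $\sigma_i^2$ and $\sigma_i'^2$ be the ordered eigenvalues of $B+(\lambda_q-\zeta)gg^T$ and $B+(1-\zeta)gg^T$, respectively.

Split off independent Gaussian noise of variance $\zeta$ from each entry of the data matrix. The remaining matrix is invariant under left and right rotations. Its singular values are distributed as the $\sigma_i$ under $P$ and as the $\sigma_i'$ under $P'$. Couple the two matrices by giving them the same uniformly distributed singular vectors. Joint convexity of the divergence yields

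$$\mathrm{KL}(P\|P')\le\frac1{2\zeta}\,\mathbb E\sum_i(\sigma_i-\sigma_i')^2. \tag{B.2}$$

### B.2. A bound on spectral gaps

For $i=0,\dots,5$, define the nested intervals

$$\mathcal I_i=\{-1/x:\ 1-\zeta-i\zeta/5\le x\le\lambda_q-\zeta+i\zeta/5\}\subset[-2,-1/K].$$

Fix $0<z\le CN$. Put $R=(B-zI)^{-1}$, $s=\operatorname{tr}R$ and $t=r^2=\operatorname{tr}R^2$.

**Lemma 4.** *For $0<w\le1/16$, we have $\mathbb P\{s\in\mathcal I_1,\ t\le w\}\le Cw^2$.*

*Proof.* Define

$$a_j^{(k)}=\theta_jg_j^TR^kg_j,\qquad u_j=1+\theta_js,\qquad G_j=1-a_j^{(1)},\qquad Y_j=\frac{a_j^{(2)}}{\theta_jt}\ge0.$$

When $s\in\mathcal I_5$, we have $r\ge|s|/\sqrt N\ge c/\sqrt N$. Hence, for $2\le k\le5$,

$$\sum_j|a_j^{(k)}|\le\operatorname{tr}(B|R|^k)\le z\operatorname{tr}|R|^k+\operatorname{tr}|R|^{k-1}\le CNr^k. \tag{B.3}$$

Differentiation with respect to $g_j$ gives $\nabla s=-2\theta_jR^2g_j$, $\nabla t=-4\theta_jR^3g_j$, and

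$$\operatorname{div}(Rg_j)=sG_j-a_j^{(2)},\qquad\operatorname{div}(R^2g_j)=tG_j-sa_j^{(2)}-2a_j^{(3)}.$$

Let $\phi(s,t)$ be continuous, piecewise smooth, and supported where $s\in\mathcal I_5$ and $t\le1$. On this support $\|R\|_2\le1$ and $t\ge c/N$, so no singularity occurs. Gaussian integration by parts gives

$$\mathbb E[\phi(1-u_jG_j)]=-\theta_j\mathbb E\big[\phi a_j^{(2)}+2\phi_sa_j^{(3)}+4\phi_ta_j^{(4)}\big], \tag{B.4}$$

$$\mathbb E[\phi\,t(u_jY_j-G_j)]=-\mathbb E\big[2\phi a_j^{(3)}+2\phi_sa_j^{(4)}+4\phi_ta_j^{(5)}\big]. \tag{B.5}$$

Put $T_j=a_j^{(1)}-sa_j^{(2)}/t=1-G_j+(1-u_j)Y_j$. The identities $\operatorname{tr}BR=N+zs$ and $\operatorname{tr}BR^2=s+zt$ imply

$$\sum_jT_j=N-s^2/t\le N. \tag{B.6}$$

Define $\alpha_j$ by $1+\alpha_j=\min\{L,(1-u_j)^2/u_j^2\}$. These functions of $s$ are uniformly bounded and Lipschitz. Expanding the right side verifies that

$$T_j=(1+\alpha_j)+\alpha_j(u_jG_j-1)+(1+\alpha_ju_j)(u_jY_j-G_j)+(1-2u_j-\alpha_ju_j^2)Y_j. \tag{B.7}$$

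The last term is nonnegative. By (B.1) with $x=-1/s$, the first terms sum to at least $(1+\varepsilon/4)N$ when $s\in\mathcal I_5$.

Multiply (B.7) by a smooth function $f(s,t)\ge0$ with the same support restriction as $\phi$, sum over $j$, and take expectations. For the two middle terms, use (B.4) with $\phi=\alpha_jf$ and (B.5) with $\phi=(1+\alpha_ju_j)f/t$. Together with (B.3) and (B.6), this yields

$$\mathbb Ef\le C\,\mathbb E\big[rf+r^2|f_s|+r^3|f_t|\big].$$

Choose $f\le1$ equal to one on $\mathcal I_i\times[0,w]$ and zero outside $\mathcal I_{i+1}\times[0,2w]$, with $|f_s|\le C$ and $|f_t|\le C/w$. For $w\le1/2$ this gives

$$\mathbb P\{s\in\mathcal I_i,\ t\le w\}\le C\sqrt w\;\mathbb P\{s\in\mathcal I_{i+1},\ t\le2w\}.$$

Four successive applications prove the lemma. ∎

### B.3. Bound on the displacements

Since $|N-m|\ge cm$, all nonzero $\sigma_i^2$ and $\sigma_i'^2$ lie in an interval $[cN,CN]$, except with exponentially small probability. By the Cauchy–Schwarz inequality, the exceptional event contributes $o(1)$ to (B.2).

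By interlacing, the intervals $J_i=(\sigma_i'^2,\sigma_i^2)$ are disjoint and contain no eigenvalue of $B$. Every $z\in J_i$ is an eigenvalue of $B+xgg^T$ for some $x\in[1-\zeta,\lambda_q-\zeta]$. Therefore

$$Q(z):=g^T(B-zI)^{-1}g=-1/x\in\mathcal I_0.$$

Let $A(z,l)$ be the event that $[z-l,z+l]$ is contained in some $J_i$. On this event $\|R\|_2\le1/l$. Also $Q'\ge Q'(z)/4$ throughout $[z-l,z+l]$, while $Q$ varies there by at most $2$. Hence $g^TR^2g=Q'(z)\le4/l$.

For $l\ge128$, we bound the probability of $A(z,l)$ in three cases. In the first two, condition on $B$ and use $\mathbb E(g^TFg-\operatorname{tr}F)^4\le60\|F\|_F^4$, valid for symmetric $F$.

1. If $t>8/l$, the event requires $g^TR^2g\le t/2$. Since $\operatorname{tr}R^4\le t/l^2$, its probability is at most $C/(t^2l^4)\le C/l^2$.
2. If $t\le8/l$ and $s\notin\mathcal I_1$, the event requires $|Q(z)-s|\ge c$. Its probability is at most $Ct^2\le C/l^2$.
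3. The remaining case, $t\le8/l$ and $s\in\mathcal I_1$, has probability at most $C/l^2$ by Lemma 4.

Thus $\mathbb P\{A(z,l)\}\le C\min\{1,l^{-2}\}$ for all $l>0$.

Outside the exceptional event, $(\sigma_i-\sigma_i')^2\le C|J_i|^2/N$. Since $|J_i|^2=4\int_0^\infty(|J_i|-2l)_+\,dl$, we conclude that

$$\mathbb E\sum_i(\sigma_i-\sigma_i')^2\le o(1)+\frac CN\int_{cN}^{CN}\!\int_0^\infty\mathbb P\{A(z,l)\}\,dl\,dz\le C.$$

By (B.2) the divergence is bounded, which proves Theorem 2. ∎
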